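# In-Context Learning without the Context Length: Bayes Optimality and Rectifiability of the Task Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidirectional softmax Transformer without positional encodings sees its context only through the empirical measure of the examples, so it is not told how many examples there are. A Bayesian predictor uses that number. Masked pretraining fits a single context length, but autoregressive pretraining asks one predictor to serve all lengths. We determine when this is possible for linear regression with binary labels under Ahlfors regular input and task distributions.

If the inputs have dimension below two, some Wasserstein–Lipschitz predictor tracks the Bayes rule with finite total squared error on almost every task if and only if the task prior is rectifiable. For uniformly rectifiable priors, the excess risk summed over all lengths is bounded. For priors of non-integer dimension and finitely many inputs, every function of the empirical measure loses order $\log N$ over $N$ lengths. For such priors and inputs of dimension $\alpha\in(0,2)$, the best $L$-Lipschitz predictor loses $L^{-2\alpha/(2-\alpha)}\log N$, up to a power of $\log L$. From dimension two onward, the coefficient of $\log N$ decays faster than any power of $L$.

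## 1 Introduction

In-context learning (ICL) is often explained as Bayesian inference over the pretraining tasks (Xie et al., 2022; Müller et al., 2022). A second line of work models a Transformer as a map $f(\widehat\rho^{\,k},x)$ of a query $x$ and the empirical measure of $k$ context examples (Mroueh, 2023; Furuya et al., 2025). Liu et al. (2026) use this model to compare two pretraining objectives. Their masked objective feeds $f$ leave-one-out measures, and their autoregressive objective feeds it prefix measures. They show that Transformers are Lipschitz in the Wasserstein distance, prove excess-risk bounds of the same order for both objectives, and relate the long-context limit to Bayesian prediction.

However, the two descriptions can disagree at finite lengths. Repeating every example twice changes the posterior and leaves the empirical measure unchanged. The masked objective uses only one length, so it never meets this conflict. The autoregressive objective averages over all lengths. We therefore ask: **for which task priors can one function of the empirical measure be Bayesian at all context lengths, and how much is lost otherwise?**

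The answer is geometric. The Bayes rule behaves like a denoiser for the task parameter at noise level $k^{-1/2}$. If the prior is uniform on a plane, denoising is a projection and the noise level is irrelevant. We show that planes are the only such case, and apply this fact at every location and scale. We obtain three main results.

- **A characterization.** For inputs of dimension below two, the total squared distance to the Bayes rule can be finite on almost every task exactly when the prior is rectifiable (Theorem 2). At a single length there is no comparable restriction (Theorem 1).
- **A quantitative bound.** The cumulative excess risk is controlled by a square function that measures the distance of the prior from flat measures. It is bounded for uniformly rectifiable priors (Theorem 3).
- **The cost for fractal priors.** With finitely many inputs, the cumulative excess risk has order $\log N$ even without a regularity constraint on the predictor. Richer inputs let a predictor estimate the length from sampling noise. We find the resulting exponent in the Lipschitz constant, which diverges at input dimension two (Theorem 4).

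The closest ICL result that we know is due to Cannella et al. (2026). In Poisson empirical Bayes, they show that a predictor of this form which is Bayes at its training length computes a tempered posterior at other lengths. That describes one predictor, whereas we optimize over all of them. Hill et al. (1987) classify the exchangeable two-colour urns whose next draw depends only on the current proportion, which is an exact relative of our question. With positional tags, the length can be recovered (Furuya et al., 2026).

We also borrow ideas from two other areas. Denoisers can infer their noise level in high dimension (Sun et al., 2025; Kadkhodaie et al., 2026), and distance to the data can serve as a noise level (Permenter and Yuan, 2024). Our predictors use both ideas. Our blow-up argument follows the method of Marstrand (1964) and Preiss (1987). Rectifiability has been characterized through other smoothings of a measure by Chousionis et al. (2016) and David et al. (2021).

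**Notation.** We write $|\cdot|$ for the Euclidean norm, $|v|_J^2=v^\top Jv$, and $B(x,r)$ for a closed ball. The $1$-Wasserstein distance is $W_1$, and $\mathcal H^s$ is Hausdorff measure. The constants $c,C,L_0>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the quantities $d,\Sigma,\alpha,s,K$ introduced below, unless a subscript indicates otherwise.

## 2 Statistical Model and Pretraining Objectives

Let $\nu$ be an input distribution with support $\mathcal X\subseteq B(0,1)\subset\mathbb R^d$, and suppose that $\Sigma=\int xx^\top d\nu$ is invertible. Put $\mathcal Y=[-1,1]$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $\Theta=B(0,1/2)$. For $\theta\in\Theta$, the task $\rho_\theta$ generates
$$
X\sim\nu,\qquad Y\in\{-1,1\},\qquad \mathbb E[Y\mid X]=\langle\theta,X\rangle .
$$
The parameter is drawn from a prior $\Pi$ with support $S\subseteq\Theta$. When $\mathcal X$ is the standard basis, each of the $d$ inputs has its own label probability.

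Let $\widehat\rho^{\,k}$ be the empirical measure of $k$ independent examples from $\rho_\theta$. A predictor is a measurable map $f:\mathcal P(\mathcal Z)\times\mathcal X\to\mathcal Y$. Its $k$-shot risk is $R_k(f)=\mathbb E(Y-f(\widehat\rho^{\,k},X))^2$, where $(X,Y)$ is a fresh example from the same task. Following Liu et al. (2026), let $\mathcal F_L$ be the class of predictors satisfying
$$
|f(\mu,x)-f(\mu',x')|\le L\big(W_1(\mu,\mu')+|x-x'|\big).
$$
Their Theorem 1 places each Transformer of their model in some $\mathcal F_L$. We write $\mathcal F_\infty$ for the class of all predictors.

**The Bayes gap.** The posterior mean of the parameter is $b_k=b_k(\widehat\rho^{\,k})$, where
$$
b_k(\mu)=\frac{\int\theta\,e^{k\ell_\mu(\theta)}\,d\Pi(\theta)}{\int e^{k\ell_\mu(\theta)}\,d\Pi(\theta)},\qquad \ell_\mu(\theta)=\int\log(1+y\langle\theta,x\rangle)\,d\mu .
$$
The Bayes rule predicts $\langle b_k,x\rangle$, and we denote its risk by $R_k^{\rm B}$. The distance of $f$ from this rule on task $\theta$ is
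$$
\Delta_k(f,\theta)=\mathbb E_\theta\int\big(f(\widehat\rho^{\,k},x)-\langle b_k,x\rangle\big)^2d\nu(x).
$$
By orthogonality, $\int\Delta_k(f,\theta)\,d\Pi(\theta)=R_k(f)-R_k^{\rm B}$. Wakayama and Suzuki (2025) call this kind of quantity a Bayes gap.

**The two objectives.** With $N+1$ examples per task, the expected masked objective is $R_N(f)$. The expected autoregressive objective is $N^{-1}\sum_{k=1}^NR_k(f)$. Even with unlimited pretraining tasks, the latter exceeds its Bayes value by $\Gamma_N(L)/N$, where
$$
\Gamma_N(L)=\inf_{f\in\mathcal F_L}\sum_{k=1}^N\big(R_k(f)-R_k^{\rm B}\big).
$$
For comparison, the Bayes rule loses $O(1/k)$ at length $k$ to an oracle that knows $\theta$. The whole cumulative cost of learning the task is therefore $O(\log N)$.

## 3 Geometry of the Task Prior

Call a probability measure *$t$-regular* if every ball of radius $r\in(0,1]$ centred on its support has mass between $r^t/K$ and $Kr^t$, where $K\ge1$.

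**Assumption 1 (Ahlfors regularity).** The prior $\Pi$ is $s$-regular with $s>0$, and $\nu$ is $\alpha$-regular with $\alpha\ge0$.

This assumption is in force throughout. The case $\alpha=0$ means that $\mathcal X$ is finite. The map $\theta\mapsto\rho_\theta$ is bi-Lipschitz for $W_1$, so $s$ is also the dimension of the meta-distribution in Wasserstein space.

The prior is *rectifiable* if $s$ is an integer and $\Pi$ is carried by countably many Lipschitz images of $\mathbb R^s$. It is *uniformly rectifiable* (David and Semmes, 1993) if a fixed fraction of the mass of each ball $B(\theta,r)$, with $\theta\in S$ and $r\le 1$, lies in the image of an $s$-dimensional ball of radius $r$ under a map with a fixed Lipschitz constant.

A *flat measure* is a nonnegative multiple of $\mathcal H^s$ on an affine $s$-plane. If $s$ is not an integer, only the zero measure counts as flat.

**Definition 1 (Flatness coefficients; Tolsa, 2009).** For $\theta\in S$ and $r>0$, let
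$$
a(\theta,r)=r^{-s-1}\inf_{\lambda\text{ flat}}\ \sup\Big\{\int\psi\,d(\Pi-\lambda):\operatorname{Lip}\psi\le1,\ \operatorname{supp}\psi\subseteq B(\theta,r)\Big\}.
$$
Put
$$
A_N(\theta)=\int_{N^{-1/2}}^1a(\theta,r)^2\,\frac{dr}r,\qquad A_N=\int A_N(\theta)\,d\Pi(\theta).
$$
The prior is *nowhere flat* if $a$ is bounded away from zero on $S\times(0,1]$.

Taking $\lambda=0$ gives $a(\theta,r)\le\min\{K,r^{-s}\}$, so $A_N\lesssim\log N$. Testing against a tent function shows that every prior of non-integer dimension is nowhere flat. The natural measure on the four-corner Cantor set is a nowhere flat example with $s=1$.

## 4 Bayes Optimality under Masked and Autoregressive Objectives

At a fixed length, the Bayes rule is a function of the empirical measure. Imposing a Lipschitz constraint costs little.

**Theorem 1 (A single context length).** For $L\ge L_0$ and $k\ge1$,
$$
\inf_{f\in\mathcal F_L}R_k(f)-R_k^{\rm B}\lesssim e^{-cL}k^{-1}+k^{-3/2}.
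$$

This bounds the approximation error of the masked objective for every regular prior. The proof is in Appendix A.3. When one predictor must serve all lengths, the geometry of the prior becomes decisive.

**Theorem 2 (Bayes optimality and rectifiability).** Suppose that $\alpha<2$. The following are equivalent.

(a) The prior $\Pi$ is rectifiable.

(b) For some $L<\infty$ and $f\in\mathcal F_L$, we have $\sum_{k\ge1}\Delta_k(f,\theta)<\infty$ for $\Pi$-almost every $\theta$.

If $\mathcal X$ is finite, the equivalence also holds with $L=\infty$ in (b). The implication (a)$\Rightarrow$(b) holds for every $\alpha$.

For finite $\mathcal X$, the obstruction thus involves no smoothness or capacity constraint. It comes entirely from passing to the empirical measure. The proof is in Appendix A.6.

**Theorem 3 (Cumulative Bayes gap).** Let $L_0\le L<\infty$.

(i) We have $\Gamma_N(L)\lesssim1+A_N$, and one predictor achieves this bound for all $N$. If $\Pi$ is uniformly rectifiable, then $\sup_N\Gamma_N(L)<\infty$.

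(ii) If $\alpha<2$, then $\Gamma_N(L)=o(\log N)$ if and only if $A_N=o(\log N)$. For finite $\mathcal X$, this also holds with $L=\infty$.

The predictor in (i) is explicit. It computes an efficient estimate of $\theta$ and denoises it, using the distance from the estimate to $S$ as the noise level. The proof is in Appendix A.7.

## 5 Input Dimension and the Cost of an Unknown Length

The empirical input distribution fluctuates around $\nu$ at scale $k^{-1/2}$. A predictor that inspects many cells of $\mathcal X$ can estimate this scale, but inspecting small cells requires a large Lipschitz constant. The next theorem resolves this trade-off. For $\alpha<2$, put
$$
\beta=\frac{2\alpha}{2-\alpha}.
$$

**Theorem 4 (Nowhere flat priors).** Suppose that $\Pi$ is nowhere flat, and let $L\ge L_0$.

(i) If $\alpha=0$, then $\Gamma_N(L)\asymp\log N$ for all large $N$, uniformly over $L\in[L_0,\infty]$.

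(ii) If $0<\alpha<2$ and $L<\infty$, then
$$
cL^{-\beta}\le\liminf_{N\to\infty}\frac{\Gamma_N(L)}{\log N}\le\limsup_{N\to\infty}\frac{\Gamma_N(L)}{\log N}\le CL^{-\beta}(\log L)^{3+3\beta/2}.
$$

(iii) The limit superior in (ii) is at most $Ce^{-cL^{2/3}}$ if $\alpha=2$, and at most $Ce^{-cL}$ if $\alpha>2$.

Part (i) applies to Transformers in this model of any depth and width, even if their size grows with $N$. Their loss to the Bayes rule is at least a constant fraction of the whole cost of learning the task. Part (iii) shows a benefit of high input dimension: the sampling noise behind the curse of dimensionality in Liu et al. (2026) also reveals the context length. The proof is in Appendix A.8.

**Remark 1 (Dimension does not determine the gap).** The bounds of Liu et al. (2026) describe the meta-distribution through its dimension. The uniform prior on a circle and the four-corner Cantor prior both have dimension one. With finitely many inputs, $\Gamma_N(L)$ is bounded for the first and has order $\log N$ for the second.

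**Remark 2 (Comparison within the class).** Liu et al. (2026) measure $k$-shot excess risk against the best member of the class at length $k$. By Theorem 1, changing to that benchmark lowers $\Gamma_N(L)$ by $O(1+e^{-cL}\log N)$. The lower bounds in (i) and (ii) therefore persist for large $L$.

**Remark 3 (Start tokens).** Adding one fixed token to the context moves its empirical measure by $O(1/k)$ in $W_1$. For finite $L$, predictions then change by the square-summable amount $O(L/k)$. A start token therefore does not remove the lower bounds at any fixed $L<\infty$.

## 6 Conclusion

Representing a context by its empirical measure is harmless for Bayesian prediction at one length. Across lengths, its cost is governed by the flatness of the task prior and the dimension of the inputs. For low-dimensional inputs, rectifiability is exactly the condition under which the total distance to the Bayes rule can be finite on almost every task.

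**Limitations.** We treat one parametric family, squared loss and Ahlfors regular measures. The results concern population risk and do not address the number of pretraining tasks. The lower bounds cover Transformers without positional information, while the upper bounds construct members of $\mathcal F_L$ that need not be Transformers. Positional encodings and causal attention masks fall outside the model. The bounds in Theorem 4(ii) differ by a power of $\log L$.

## Appendix A. Auxiliary Lemmas and Proofs

Throughout, $h=k^{-1/2}$ and $\Lambda=\log k$. For a map $F:\mathcal P(\mathcal Z)\to\mathbb R^d$, put
$$
e_k(F,\theta)=\mathbb E_\theta|F(\widehat\rho^{\,k})-b_k|^2 .
$$
It suffices to work with such maps. If $F$ is $\Theta$-valued and $L$-Lipschitz with $L\ge1$, then $f=\langle F,x\rangle$ lies in $\mathcal F_L$ and $\Delta_k(f,\theta)\le e_k(F,\theta)$. Conversely, given $f\in\mathcal F_L$, the map $F(\mu)=\Sigma^{-1}\int xf(\mu,x)\,d\nu$ is $CL$-Lipschitz. Since $\langle F(\mu),\cdot\rangle$ is the $L^2(\nu)$ projection of $f(\mu,\cdot)$ onto linear functions, $e_k(F,\theta)\lesssim\Delta_k(f,\theta)$.

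### A.1 Gaussian posterior means

Let $\mathcal J=\{J:\Sigma\preceq J\preceq\frac43\Sigma\}$. For a nonzero measure $\pi$ of polynomial growth, $u\in\mathbb R^d$, $r>0$ and $J\in\mathcal J$, define
$$
M^\pi(u,r,J)=\frac{\int v\,e^{-|v-u|_J^2/2r^2}\,d\pi(v)}{\int e^{-|v-u|_J^2/2r^2}\,d\pi(v)} .
$$
Write $M=M^\Pi$ and $\delta(u)=\operatorname{dist}(u,S)$. Set $M(u,0,J)=u$ for $u\in S$. The map $M$ takes values in $\Theta$.

**Lemma 1 (Stability).** With $R=1+\delta(u)/r$,
$$
|M-u|\lesssim Rr,\qquad\|\partial_uM\|+\|\partial_JM\|\lesssim R^2,\qquad|\partial_rM|\lesssim R^3 .
$$
For $H\ge1$ and $\tau\ge0$, the map $M_H(u,\tau,J)=M(u,\max\{\tau,\delta(u)/H\},J)$ is $CH^2$-Lipschitz in $(u,J)$ and $CH^3$-Lipschitz in $\tau$.

*Proof.* Let $v$ have the tilted law that defines $M$. We first show that $\mathbb E|v-u|^p\lesssim(Rr)^p$ for $1\le p\le3$. For $r>1$ this follows from $\operatorname{diam}S\le1$. For $r\le1$, the ball of radius $r$ about a nearest point of $S$ contributes at least $cr^se^{-CR^2}$ to the denominator. The shell $2^{j-1}Rr<|v-u|\le2^jRr$ therefore has probability at most $C(2^jR)^se^{(C-c4^j)R^2}$. Summing over $j$ above a fixed constant proves the moment bound.

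Now $\partial_uM=r^{-2}\operatorname{Cov}(v)J$ and $\partial_rM=r^{-3}\operatorname{Cov}(v,|v-u|_J^2)$. The derivative in a matrix direction $J'$ is $-\frac12r^{-2}\operatorname{Cov}(v,(v-u)^\top J'(v-u))$, and $|v-M|\le1$. These formulas give the displayed bounds.

For $M_H$ we have $R\le1+H$, so the chain rule gives the Lipschitz bounds when $\tau>0$. The case $\tau=0$ follows by letting $\tau\downarrow0$ and using $|M-u|\lesssim\delta(u)+r$. ∎

Define $a^*(\theta,r)=\sum_{j\ge0}2^{-j}a(\theta,2^jr)$, which is bounded. If $B(\theta',r')\subseteq B(\theta,r)$, then $a(\theta',r')\le(r/r')^{s+1}a(\theta,r)$. Hence
$$
a^*(\theta',r')\lesssim(r'/r)\,a^*(\theta,r)\qquad\text{if }r'\ge r\text{ and }|\theta-\theta'|\le2r. \tag{1}
$$
Cauchy–Schwarz and the bound $a(\theta,r)\le r^{-s}$ give
$$
\int_{N^{-1/2}}^1a^*(\theta,r)^2\,\frac{dr}r\lesssim1+A_N(\theta). \tag{2}
$$

**Lemma 2 (Flatness controls dependence on the noise level).** For $\theta\in S$, $u\in\mathbb R^d$, $0<r\le1$ and $J\in\mathcal J$,
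$$
|\partial_rM(u,r,J)|\lesssim(1+|u-\theta|/r)^{4s+6}\,a^*(\theta,r).
$$

*Proof.* Rescale lengths by $1/r$ and masses by $r^{-s}$, so that $r=1$. Let $R\asymp1+|u-\theta|$ be a power of two with $R\ge1$. Put
$$
q(v)=|v-u|_J^2,\qquad q_0=\min_Sq\lesssim R^2,\qquad g(v)=e^{-(q(v)-q_0)_+/2}.
$$
On $S$, the function $g$ is proportional to the Gaussian weight. Within distance $1/R$ of a minimizer of $q$ on $S$, we have $g\gtrsim1$. Thus $Z:=\int g\,d\Pi\gtrsim R^{-s}$, and
$$
\partial_rM=\frac1{2Z^2}\iint\Psi\,d\Pi\,d\Pi,\qquad\Psi(v,w)=(v-w)\big(q(v)-q(w)\big)g(v)g(w).
$$

Let $\omega=(q(v)+q(w))^{1/2}$, and choose $C_1\ge1$ with $C_1R\ge2\sqrt{q_0}$. Take a Lipschitz dyadic partition of unity $(\chi_j(\omega))_{j\ge0}$. Here $\chi_j$ is supported in $\omega\le2^{j+1}C_1R$ and, for $j\ge1$, in $\omega\ge2^{j-1}C_1R$. For $j\ge1$ we have $g(v)g(w)\le e^{-\omega^2/4}$ on this support. Consequently, for all $j\ge 0$,
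$$
\operatorname{Lip}(\Psi\chi_j)\lesssim R^4e^{-c4^j}.
$$
Moreover, $\Psi\chi_j$ is supported in $B(\theta,r_j/2)^2$, where $r_j=2^jC_0R$ and $C_0$ is a fixed power of two.

Let $\lambda_j$ be a flat measure that comes arbitrarily close to the infimum in $a(\theta,r_j)$. Testing against a tent function gives $\lambda_j(B(\theta,r_j/2))\lesssim r_j^s$. Let $p$ be the $J$-orthogonal projection of $u$ onto the plane of $\lambda_j$. On that plane, the reflection $v\mapsto2p-v$ preserves $\lambda_j$ and $q$, and it reverses $v-w$. Therefore $\iint\Psi\chi_j\,d\lambda_j\,d\lambda_j=0$.

Writing $\Pi\otimes\Pi-\lambda_j\otimes\lambda_j=(\Pi-\lambda_j)\otimes\Pi+\lambda_j\otimes(\Pi-\lambda_j)$, we obtain
$$
\Big|\iint\Psi\chi_j\,d\Pi\,d\Pi\Big|\lesssim R^4e^{-c4^j}r_j^{2s+1}a(\theta,r_j).
$$
Sum over $j$, divide by $Z^2$, and use $\sum_j2^{-j}a(\theta,r_j)\le C_0R\,a^*(\theta,1)$. ∎

**Lemma 3 (Rigidity).** Suppose that, for some $J$ and every $u$, the vector $M^\pi(u,t,J)$ does not depend on $t\in[1,2]$. Then $\pi$ is a multiple of Lebesgue measure on an affine subspace.

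*Proof.* A linear change of variables reduces to $J=\mathrm{Id}$. Let $p_z$ be the density of $\pi*\mathcal N(0,z\,\mathrm{Id})$ for $z\in[1,4]$, and put $U=-\log p_1$. Since $z\nabla\log p_z(u)=M^\pi(u,\sqrt z,\mathrm{Id})-u$ does not depend on $z$, we have $\log p_z=-U/z+\kappa(z)$ for some function $\kappa$. The heat equation becomes
$$
\frac{U-\frac12|\nabla U|^2}{z^2}+\frac{\Delta U}{2z}=-\kappa'(z).
$$
Using two values of $z$, we see that both $\Delta U$ and $U-\frac12|\nabla U|^2$ are constant.

For a unit vector $e$, the function $\partial_e^2U$ is then harmonic. It equals one minus a posterior variance, so it is bounded above. By Liouville's theorem it is constant. Hence $\nabla U(u)=Pu-b$ with $P$ symmetric.

Differentiating $U-\frac12|\nabla U|^2$ gives $P^2=P$ and $Pb=b$. Thus $p_1(u)$ is proportional to $\exp(-\frac12\operatorname{dist}(u,b+\ker P)^2)$. This is, up to a constant, the Gaussian convolution of Lebesgue measure on $b+\ker P$. Gaussian convolution is injective on tempered measures, which completes the proof. ∎

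### A.2 Approximation of the Bayes rule

The score and the Fisher information are
$$
\sigma_\theta(x,y)=\frac{yx}{1+y\langle\theta,x\rangle},\qquad I(\theta)=\int\frac{xx^\top}{1-\langle\theta,x\rangle^2}\,d\nu\in\mathcal J .
$$
Define the one-step estimator $u$ by
$$
\widetilde\theta(\mu)=\operatorname{Proj}_\Theta\Big(\Sigma^{-1}\!\int yx\,d\mu\Big),\qquad J(\mu)=I(\widetilde\theta),\qquad u(\mu)=\widetilde\theta+J(\mu)^{-1}\!\int\sigma_{\widetilde\theta}\,d\mu .
$$
These maps are bounded and $C$-Lipschitz for $W_1$. Let $\Omega_k$ be the event that the empirical means of $yx$, $\sigma_\theta$ and $\sigma_\theta\sigma_\theta^\top$ lie within $h\Lambda$ of their expectations $\Sigma\theta$, $0$ and $I(\theta)$. Hoeffding's inequality gives $\mathbb P_\theta(\Omega_k^c)\lesssim e^{-c\Lambda^2}$.

**Lemma 4 (Gaussian approximation).** Evaluate $u$ and $J$ at $\widehat\rho^{\,k}$, and put $\bar\sigma=\int\sigma_\theta\,d\widehat\rho^{\,k}$. The following hold uniformly in $\theta\in S$.

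(i) $\mathbb P_\theta(|u-\theta|>th)\lesssim e^{-ct^2}$ for all $t>0$.

(ii) On $\Omega_k$, for large $k$,
$$
J=I(\theta)+O(h\Lambda),\quad u=\theta+I(\theta)^{-1}\bar\sigma+O(h^2\Lambda^2),\quad b_k=M(u,h,J)+O(h^2\Lambda^8).
$$

(iii) $\mathbb E_\theta|b_k-M(u,h,J)|^2\lesssim h^3$. Moreover, $u$ can be coupled with $u'\sim\mathcal N(\theta,h^2I(\theta)^{-1})$ so that $\mathbb E|u-u'|^2\lesssim h^3$.

*Proof.* Part (i) follows from $|u-\theta|\lesssim|\widetilde\theta-\theta|+|\bar\sigma|$ and Hoeffding's inequality. Since $\nabla_\theta\sigma_\theta=-\sigma_\theta\sigma_\theta^\top$, on $\Omega_k$ we have
$$
\int\sigma_{\widetilde\theta}\,d\widehat\rho^{\,k}=\bar\sigma-I(\theta)(\widetilde\theta-\theta)+O(h^2\Lambda^2).
$$
Together with $|\widetilde\theta-\theta|\lesssim h\Lambda$, this gives the first two expansions in (ii).

Normalize the log-weights that define $b_k$ and $M(u,h,J)$ to vanish at $\theta$. For $v\in\Theta\cap B(\theta,h\Lambda^2)$, Taylor's formula shows that both equal
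$$
h^{-2}\Big(\langle\bar\sigma,v-\theta\rangle-\tfrac12|v-\theta|_{I(\theta)}^2\Big)+O(h\Lambda^6).
$$
Both are $ch^{-2}$-strongly concave on $\Theta$, because $\sigma_v\sigma_v^\top\succeq\sigma_\theta\sigma_\theta^\top/9$. They are therefore at most $-c\Lambda^4$ outside this ball. They are at least $-C\Lambda$ on $\Theta\cap B(\theta,h)$, which has prior mass at least $h^s/K$.

It follows that each of the two posteriors puts mass $O(h^2)$ outside $B(\theta,h\Lambda^2)$. Their means differ by $O(h\Lambda^2\cdot h\Lambda^6)$, which proves (ii).

Part (iii) follows from (ii), the bound on $\mathbb P_\theta(\Omega_k^c)$, and Fact 2 applied to the scores. ∎

All our predictors have the form
$$
F_{\tau,H}(\mu)=M_H\big(u(\mu),\tau(\mu),J(\mu)\big),
$$
where $\tau(\mu)\ge0$ is a guess for $h$. By Lemma 1,
$$
\operatorname{Lip}F_{\tau,H}\lesssim H^2+H^3\operatorname{Lip}\tau. \tag{3}
$$
The vectors $M_H(u,h,J)$ and $M(u,h,J)$ agree unless $|u-\theta|>Hh$. In that case both lie within $C|u-\theta|$ of $u$. Lemmas 1 and 4 therefore give
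$$
e_k(F_{\tau,H},\theta)\lesssim H^6\,\mathbb E_\theta|\tau(\widehat\rho^{\,k})-h|^2+h^2e^{-cH^2}+h^3. \tag{4}
$$

### A.3 Proof of Theorem 1

Take the constant function $\tau\equiv h$ and $H=c\sqrt L$ in (3) and (4). ∎

### A.4 An upper bound from flatness

Let $F_0=F_{0,1}$, that is, $F_0=M(u,\delta(u),J)$. By (3), this map is $L_0$-Lipschitz.

**Lemma 5.** We have $\int\sum_{k\le N}e_k(F_0,\theta)\,d\Pi\lesssim1+A_N$. If $E\subseteq S$ is a Borel set on which $A_\infty(\theta)\le T$, then $\int_E\sum_{k\ge1}e_k(F_0,\theta)\,d\Pi\lesssim1+T$.

*Proof.* We treat both claims together, taking $E=S$ for the first. Put
$$
\Phi(u)=\sup_{J\in\mathcal J}|M(u,\delta(u),J)-M(u,h,J)|\le1 .
$$
By Lemma 1, $\Phi$ is $C(1+\Lambda)^2$-Lipschitz on $B(\theta,h\Lambda)$. With the Gaussian vector $u'$ of Lemma 4,
$$
e_k(F_0,\theta)\lesssim\mathbb E\big[\Phi(u')^2\,\mathbf 1\{|u'-\theta|\le h\Lambda\}\big]+h^{5/2}.
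$$
The last term is summable in $k$. We bound $\Phi(u')$ by integrating $|\partial_rM|$ between $\delta(u')$ and $h$. Both endpoints are at most one on the indicated event.

*Case $\delta(u')>h$.* Since $\delta(u')\le|u'-\theta|$, Lemma 2 and (1) give
$$
\Phi(u')\lesssim h\,(1+|u'-\theta|/h)^C\,a^*(\theta,h).
$$
This case contributes $O(h^2a^*(\theta,h)^2)$ at length $k$. By (1) and (2), the sum over $k\le N$ is $O(1+A_N(\theta))$.

*Case $\delta(u')\le h$.* For $\delta(u')\le r\le h$, we have $\Pi(B(u',2r))\gtrsim r^s$. Averaging Lemma 2 over centres in this ball and applying Cauchy–Schwarz gives
$$
\Phi(u')^2\lesssim h\int_0^hr^{-s}\int_{B(u',2r)}a^*(\theta',r)^2\,d\Pi(\theta')\,dr .
$$
For $r\le h$, since $s\le d$,
$$
\mathbb P_\theta(|u'-\theta'|\le2r)\lesssim(r/h)^se^{-ck|\theta-\theta'|^2}.
$$
The integral of this probability over $\theta\in E$ is $O(r^se^{-ck\operatorname{dist}(\theta',E)^2})$. Put $r_*=\max\{\operatorname{dist}(\theta',E),N^{-1/2}\}$. Then
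$$
\sum_{k\le\min\{N,r^{-2}\}}k^{-1/2}e^{-ck\operatorname{dist}(\theta',E)^2}\lesssim\frac1{\max\{r,r_*\}} .
$$
The total contribution of this case is therefore at most a constant times
$$
\int\!\!\int_0^1\frac{a^*(\theta',r)^2}{\max\{r,r_*\}}\,dr\,d\Pi(\theta').
$$

The range $r\le r_*$ contributes $O(1)$. For $r>r_*$, choose $\theta''\in E$ within $2r_*$ of $\theta'$, with $\theta''=\theta'$ when $\theta'\in E$. By (1) and (2), this range contributes $O(1+A_N(\theta''))$ to the inner integral. This proves the first claim, and the second follows on letting $N\to\infty$. ∎

### A.5 A lower bound at each non-flat scale

Put
$$
\mathcal E(F,\theta,r)=\sum_{r^{-2}/8\,\le\,k\,\le\,2r^{-2}}e_k(F,\theta).
$$
When $\alpha=0$, we allow $L=\infty$ and read $L^{-\beta}$ as $1$.

**Lemma 6.** Let $\alpha<2$ and $\varepsilon>0$. There is $c_\varepsilon>0$ with the following property. For each $\theta\in S$ and $L\ge1$, there is $r_0>0$ such that
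$$
\mathcal E(F,\theta,r)\ge c_\varepsilon L^{-\beta}
$$
whenever $r<r_0$, $a(\theta,r)\ge\varepsilon$ and $F$ is $L$-Lipschitz.

*Proof.* **Step 1: Blow-ups.** Let $\mathcal K_\varepsilon$ be the set of measures $\pi$ such that

- $0\in\operatorname{supp}\pi$;
- the $s$-regularity bounds with constant $K$ hold at all radii;
- the coefficient $a(0,1)$, computed for $\pi$, is at least $\varepsilon$.

This set is compact under vague convergence. We may assume it is nonempty, since otherwise $a(\theta,r)<\varepsilon$ for all small $r$. The growth bound $\pi(B(0,R))\le KR^s$ makes $M^\pi(u,t,J)$ jointly continuous in all four arguments.

For $\pi\in\mathcal K_\varepsilon$ and $I\in\mathcal J$, write $m_t(w)=M^\pi(I^{-1/2}w,t,I)$. With $\gamma=\mathcal N(0,\frac12\mathrm{Id})$ on $\mathbb R^d$, set
$$
D(\pi,I)=\int_1^2\!\!\int_1^2\!\!\int|m_t(w)-m_{t'}(w)|\,d\gamma(w)\,dt\,dt'.
$$
If $D(\pi,I)=0$, Lemma 3 shows that $\pi$ is uniform on an affine subspace. Regularity forces its dimension to be $s$, which contradicts $a(0,1)\ge\varepsilon$. Since $D$ is lower semicontinuous, $D\ge D_\varepsilon>0$ on $\mathcal K_\varepsilon\times\mathcal J$.

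Now fix $\theta$ and put $I=I(\theta)$. Any sequence $r\to0$ with $a(\theta,r)\ge\varepsilon$ has a subsequence along which $r^{-s}\Pi(\theta+r\,\cdot)$ converges to some $\pi\in\mathcal K_\varepsilon$. Along it, Lemma 4(ii) gives
$$
\frac{b_k(\mu)-\theta}r\to m_t(w)\quad\text{if }\ \frac hr\to t\in[1,2],\quad \frac1r\,I^{-1/2}\!\int\sigma_\theta\,d\mu\to w, \tag{5}
$$
provided that the empirical measures $\mu$ satisfy the conditions of $\Omega_k$. It suffices to prove the lower bounds below along such subsequences, with $F$ allowed to vary with $r$.

**Step 2: Finitely many inputs.** Lemma 1 passes to the limit and gives $|m_t(w)-m_{t'}(w)|\lesssim(1+|w|)^3|t-t'|$. Fix a large integer $Q$, depending only on $\varepsilon$, and put $t_j=\sqrt{4Q/j}$ for $Q\le j\le4Q$. These points form a grid of mesh $O(1/Q)$ in $[1,2]$. Hence some pair $j,j'$ satisfies
$$
\int|m_{t_j}-m_{t_{j'}}|\,d\gamma\ge D_\varepsilon/2 .
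$$

First consider scales of the form $r=(4Qk)^{-1/2}$, so that $(jk)^{-1/2}=t_jr$. Let $n=2|\mathcal X|-1$. Choose an orthonormal basis $v_1,\dots,v_n$ of the centred functions in $L^2(\rho_\theta)$ that begins with the coordinates of $I^{-1/2}\sigma_\theta$. For an empirical measure $\mu$ of size $k$, put $w(\mu)=r^{-1}(\int v_i\,d\mu)_{i\le n}$.

The same $\mu$ is also an empirical measure of size $jk$. Stirling's formula and the inequality $\mathrm{KL}\le\chi^2$ give
$$
\mathbb P_\theta(\widehat\rho^{\,jk}=\mu)\gtrsim(jk)^{-n/2}e^{-jk\,\mathrm{KL}(\mu\|\rho_\theta)}\ge c_Qk^{-n/2}e^{-|w(\mu)|^2}.
$$
The map $F$ returns the same value at $\mu$ for both lengths $jk$ and $j'k$. Therefore
$$
e_{jk}(F,\theta)+e_{j'k}(F,\theta)\ge c_Qk^{-n/2}\sum_\mu e^{-|w(\mu)|^2}|b_{jk}(\mu)-b_{j'k}(\mu)|^2 .
$$

In any fixed ball and for large $k$, the points $w(\mu)$ fill a translated lattice with covolume at most $C_Qk^{-n/2}$ and mesh tending to zero. The corresponding measures satisfy the conditions of $\Omega_{jk}$ and $\Omega_{j'k}$. By (5), convergence of Riemann sums and Jensen's inequality, the right side is eventually at least $c_Qr^2D_\varepsilon^2$. Thus
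$$
\sum_{j=Q}^{4Q}e_{jk}(F,\theta)\ge c_\varepsilon/k \tag{6}
$$
for every $F$ and all large $k$ with $a(\theta,(4Qk)^{-1/2})\ge\varepsilon$.

For a general small $r$ with $a(\theta,r)\ge\varepsilon$, every $k$ with $r^{-2}/2\le4Qk\le r^{-2}$ satisfies $a(\theta,(4Qk)^{-1/2})\ge2^{-s-1}\varepsilon$. Apply (6) with this smaller threshold and its value of $Q$, and sum over these $k$. Each length is counted at most $4Q$ times, so the lemma follows for $\alpha=0$.

**Step 3: The Gaussian limit for $0<\alpha<2$.** Let $\mathcal L$ be the set of $1$-Lipschitz functions on $\mathcal X\times\{-1,1\}$ that vanish at a fixed point, with the uniform metric. Its metric entropy at scale $\xi$ is $O(\xi^{-\alpha})$. Indeed, the $2^{-j}$-nets of the domain have $O(2^{j\alpha})$ points. Once a function is rounded on one net, each value on the next net has $O(1)$ possible roundings.

By Kantorovich duality, probability measures on this domain embed isometrically in $C(\mathcal L)$. By Fact 3, $G_k=\sqrt k(\widehat\rho^{\,k}-\rho_\theta)$ converges weakly there to the $\rho_\theta$-Brownian bridge $G$. Tightness and McDiarmid's inequality give uniform sub-Gaussian tails for $\|G_k\|$. Hence there are couplings with $\mathbb E\|G_k-G\|^2\to0$.

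Extend $F$ coordinatewise to a $\sqrt dL$-Lipschitz map on $C(\mathcal L)$. Put
$$
g(\zeta)=\frac{F(\rho_\theta+r\zeta)-\theta}r,\qquad W=I^{-1/2}G(\sigma_\theta)\sim\mathcal N(0,\mathrm{Id}).
$$
For $t\in[1,2]$, take $k=\lceil(rt)^{-2}\rceil$. Under the couplings, $(F(\widehat\rho^{\,k})-\theta)/r-g(tG)\to0$ in $L^2$, since $L$ is fixed. By (5), $(b_k-\theta)/r\to m_t(tW)$ in probability. Lemmas 1 and 4 upgrade this to $L^2$ convergence, with second moments bounded uniformly in $t$. Changing variables from $t$ to $(rt)^{-2}$ gives
$$
\Big(\int_1^2\mathbb E|g(tG)-m_t(tW)|^2dt\Big)^{1/2}\le2\,\mathcal E(F,\theta,r)^{1/2}+o(1). \tag{7}
$$

**Step 4: Estimating the scale of $G$.** Partition $\mathcal X\times\{-1,1\}$ into $O(\varrho^{-\alpha})$ cells of diameter at most $\varrho\le1$. Let $v_1,\dots,v_n$ be an orthonormal basis of the span of the scores and the centred cell indicators, beginning with the coordinates of $I^{-1/2}\sigma_\theta$. Then $n\lesssim\varrho^{-\alpha}$, and
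$$
G=\sum_{i\le n}\xi_i\phi_i+G',\qquad\phi_i(\psi)=\int\psi v_i\,d\rho_\theta .
$$
Here the $\xi_i$ are independent standard normal variables, $(\xi_1,\dots,\xi_d)=W$, and $G'$ is independent of them. Each $G'(\psi)$ with $\psi\in\mathcal L$ has standard deviation at most $\varrho$. Dudley's entropy bound gives $\mathbb E\|G'\|\lesssim\varrho^{1-\alpha/2}$. Put $\eta=\sqrt dL\,\mathbb E\|G'\|$.

For $w\in\mathbb R^d$, define
$$
Y_t(w)=g\Big(\sum_{i\le d}w_i\phi_i+t\sum_{i>d}\xi_i\phi_i+tG'\Big),\qquad z_t(w)^2=\mathbb E|Y_t(w)-m_t(w)|^2 .
$$
We bound the derivative of the Lipschitz function $t\mapsto\mathbb EY_t(w)$. Varying the coefficient of $G'$ contributes at most $\eta$. Varying the coefficient of $\sum_{i>d}\xi_i\phi_i$ contributes, by differentiation of the Gaussian density,
$$
t^{-1}\,\mathbb E\Big[\big(Y_t(w)-m_t(w)\big)\sum_{i>d}(\xi_i^2-1)\Big].
$$
This has norm at most $\sqrt{2n}\,z_t(w)$. Since $|\mathbb EY_t(w)-m_t(w)|\le z_t(w)$, for $t,t'\in[1,2]$ we obtain
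$$
|m_t(w)-m_{t'}(w)|\le z_t(w)+z_{t'}(w)+\eta+\sqrt{2n}\int_1^2z_v(w)\,dv .
$$

Integrate over $t$, $t'$ and $w\sim\gamma$. The density of $\gamma$ is at most a constant times that of $tW$. Cauchy–Schwarz and (7) therefore give
$$
D_\varepsilon\le\eta+C\sqrt n\,\big(\mathcal E(F,\theta,r)^{1/2}+o(1)\big).
$$
Choose $\varrho^{1-\alpha/2}=c_\varepsilon/L$, so that $\eta\le D_\varepsilon/2$. Then $n\le C_\varepsilon L^\beta$, and the lemma follows. ∎

We record an integrated form. Integrate Lemma 6 against $d\Pi(\theta)\,dr/r$ over $\sqrt{2/N}\le r\le1$. Each length $k\le N$ is counted on a set of scales of logarithmic measure at most $\log4$. For each $\theta$, the non-flat scales at which the conclusion fails for some $F$ are bounded away from zero. By dominated convergence, these scales contribute $o(\log N)$. Hence, for fixed $\varepsilon$ and $L$,
$$
\Gamma_N(L)\ge c_\varepsilon L^{-\beta}\int\!\!\int_{N^{-1/2}}^1\mathbf 1\{a(\theta,r)\ge\varepsilon\}\,\frac{dr}r\,d\Pi(\theta)-o(\log N). \tag{8}
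$$

### A.6 Proof of Theorem 2

Suppose that $\Pi$ is rectifiable. By Fact 1(ii), the sets $\{A_\infty(\theta)\le T\}$ for $T\in\mathbb N$ cover almost all of $S$. Lemma 5 shows that $\sum_ke_k(F_0,\theta)$ is finite almost everywhere on each of them. This proves (b).

Conversely, suppose that (b) holds, and let $F$ be the map associated with $f$. For almost every $\theta$, we have $\mathcal E(F,\theta,r)\to0$ as $r\to0$. Lemma 6, applied for every $\varepsilon$, gives $a(\theta,r)\to0$. In particular, $s$ is an integer.

By regularity, each tangent measure at such a $\theta$ is a multiple of a limit $\pi$ of the measures $r^{-s}\Pi(\theta+r\,\cdot)$. This limit has $a(0,R)=0$ for every $R$, so it is a vague limit of flat measures. Their densities are bounded and their planes approach the origin, so $\pi$ is flat. Fact 1(iii) now gives (a). ∎

### A.7 Proof of Theorem 3

Part (i) follows from Lemma 5 and Fact 1(i). It also gives one direction of (ii).

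For the other direction, suppose that $\Gamma_N(L)=o(\log N)$. The double integral in (8) is then $o(\log N)$ for every $\varepsilon$. Since $a\le K$, we get $A_N\le\frac12\varepsilon^2\log N+o(\log N)$. Let $\varepsilon\to0$. ∎

### A.8 Proof of Theorem 4

For the lower bounds, take $\varepsilon=\inf_{S\times(0,1]}a$ in (8). The double integral equals $\frac12\log N$. In this theorem, the lower-bound constants also depend on this $\varepsilon$. Uniformity in (i) follows from $\Gamma_N(L)\ge\Gamma_N(\infty)$, and the upper bound in (i) follows from Theorem 3.

For $\alpha>0$, we construct an estimate of $h$. Fix a small $\varrho>0$ and a maximal $2\varrho$-separated set $x_1,\dots,x_n$ in $\mathcal X$, so that $n\asymp\varrho^{-\alpha}$. Put $\psi_i(x)=(1-|x-x_i|/\varrho)_+$. Regularity gives $\operatorname{Var}_\nu\psi_i\asymp\varrho^\alpha$. Define
$$
V=\sum_i\sqrt{\tfrac2\pi\operatorname{Var}_\nu\psi_i}\asymp\varrho^{-\alpha/2},\qquad\tau(\mu)=\frac1V\sum_i\Big|\int\psi_i\,d\mu-\int\psi_i\,d\nu\Big| .
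$$

The supports of the $\psi_i$ have disjoint interiors, so every sum $\sum_i\pm\psi_i$ is $\varrho^{-1}$-Lipschitz. Hence $\operatorname{Lip}\tau\lesssim\varrho^{\alpha/2-1}$.

The law of $\tau(\widehat\rho^{\,k})$ does not depend on $\theta$. The central limit theorem gives $\mathbb E\tau(\widehat\rho^{\,k})/h\to1$. Changing one example changes $\tau$ by at most $2/(kV)$, so the Efron–Stein inequality gives $\operatorname{Var}\tau(\widehat\rho^{\,k})\le h^2/V^2$. By (3) and (4),
$$
\operatorname{Lip}F_{\tau,H}\lesssim H^2+H^3\varrho^{\alpha/2-1},\qquad\limsup_{k\to\infty}\ k\sup_{\theta\in S} e_k(F_{\tau,H},\theta)\lesssim H^6\varrho^\alpha+e^{-cH^2}.
$$

It remains to choose the parameters.

- For $\alpha<2$, take $H^2=C\log L$ and $\varrho^{\alpha/2-1}=cL/H^3$. The second bound is then $O(L^{-\beta}H^{6+3\beta})$.
- For $\alpha=2$, take $H=cL^{1/3}$ and let $\varrho\to0$.
- For $\alpha>2$, take $H=cL^{1/2}$ and let $\varrho\to0$.

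In each case the Lipschitz constant is at most $L$, once $\varrho$ is small in the last two cases. Summing over $k\le N$ proves (ii) and (iii). ∎

## Appendix B. Results Quoted from the Literature

**Fact 1 (Rectifiability criteria).** Let $\Pi$ be a compactly supported $s$-regular measure, with $s$ a positive integer.

(i) If $\Pi$ is uniformly rectifiable, then $\int\!\int_0^1a(\theta,r)^2\,\frac{dr}r\,d\Pi<\infty$ (Tolsa, 2009, stated there with dyadic cubes).

(ii) If $\Pi$ is rectifiable, then $\int_0^1a(\theta,r)^2\,\frac{dr}r<\infty$ for $\Pi$-almost every $\theta$ (Tolsa, 2015).

(iii) If every tangent measure is flat at $\Pi$-almost every point, then $\Pi$ is rectifiable (Mattila, 1995, Theorem 16.7).

**Fact 2 (Zhai, 2018).** Let $X_1,\dots,X_k$ be i.i.d. centred vectors in $\mathbb R^d$ with $|X_i|\le B$. The $2$-Wasserstein distance between $k^{-1/2}\sum_iX_i$ and the centred Gaussian with the same covariance is at most $5\sqrt d\,B(1+\log k)/\sqrt k$.

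**Fact 3 (Jain and Marcus, 1975).** Let $\mathcal L$ be a compact metric space whose covering numbers satisfy $\int_0^1\sqrt{\log\mathcal N_\xi(\mathcal L)}\,d\xi<\infty$. Let $X_i$ be i.i.d. centred random elements of $C(\mathcal L)$ with uniformly bounded norms and Lipschitz constants. Then $k^{-1/2}\sum_{i\le k}X_i$ converges weakly in $C(\mathcal L)$ to a Gaussian element.
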